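# A KYP Lemma for Conic Scaled Graph Containment: Rational Storage and the Limits of Convex Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment of a scaled graph (SG) in a circular region is decided by a single linear matrix inequality (LMI). This paper establishes an exact counterpart for hyperbolically convex conics. For a stable system with $m$ states and $n$ inputs and outputs, strict containment is equivalent to an explicit LMI of polynomial size. Its solution is a storage function that depends rationally on one parameter, with a denominator of degree at most $2(2m-1)(n-1)$, however small the containment margin. The same solution decides hard containment. We further show that the denominator must depend on the system. For $n\ge2$, a compact intersection of disks centered on the real axis has exact LMIs that are also affine in the output matrices if and only if finitely many disks and half-planes describe it.

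## I. Introduction

Scaled graphs (SGs) record the gain and phase of an operator as a subset of the complex plane [2], and turn feedback stability into a separation problem [3]. The *soft* SG is built from finite-energy trajectories, and the *hard* SG from truncated ones [4]. In practice, either set is enclosed in a simpler region before separation is tested.

For circular regions, the Kalman–Yakubovich–Popov (KYP) lemma converts containment into an LMI without loss [5]. Exact descriptions of the whole SG involve a continuum of circles, which is gridded in computations [6], [7]. State-space conditions for some regions built from disks and cones appear in [8]. Conic regions were introduced by Baron-Prada, Krebbekx, Anta and Dörfler [1], who characterized the hyperbolically convex ones and showed that they give tighter enclosures. Their certificate is only sufficient, must hold at every frequency, and leaves the hard SG open.

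Two questions remain. The first concerns *analysis*: is there a lossless KYP lemma for conics? For scalar transfer functions, conic constraints are handled in [9]. For MIMO systems, they lead to a one-parameter family of KYP inequalities. Strictly feasible families have polynomial solutions [10], but that result does not bound the degree. Degree bounds are known for the simpler Lyapunov inequality [11], and determinant-based tests such as [12] produce no storage function. The second question concerns *design*. For a disk, the LMI can be made affine in the output matrices $(C,D)$, which permits optimization over a Youla parameter or over the residues of a model. Which other regions have this property?

This paper answers both questions. For analysis, we prove a one-parameter KYP lemma with *rational* storage and an explicit degree bound (Theorem 2). It yields an exact LMI for soft containment (Theorem 1) and an exact test for hard containment (Theorem 3). For design, we prove that only finite intersections of circular regions qualify once there are two channels (Theorem 4). In particular, polynomial storage admits no degree bound for any noncircular ellipse.

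The first result applies a theorem of Witt [13] to the spectral curve of a Hamiltonian matrix. Related work includes degree bounds for scalar sums of squares on curves [14] and finite-dimensional realizations on the bidisk [15]. The second uses Scheiderer's local obstruction to semidefinite representations [16], [17], with a power substitution as in [18]. Its main task is to produce that obstruction within real, stable, $2\times2$ systems. The sets involved are convex, so the topological obstructions of [19] do not apply.

## II. Preliminaries

### A. Systems and Scaled Graphs

We consider real systems $\dot x=Ax+Bu$, $y=Cx+Du$, $x(0)=0$, with $x\in\mathbb R^m$, $m\ge1$, and $u,y\in\mathbb R^n$. Throughout, $A$ is Hurwitz and $(A,B)$ is controllable. The transfer function is $H$, and $\mathbb S^k$ denotes the real symmetric $k\times k$ matrices.

A pair $(u,y)$ with $u\ne0$ determines the conjugate points $z$ satisfying
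$$\operatorname{Re}z=\langle u,y\rangle/\|u\|^2,\qquad |z|=\|y\|/\|u\|.$$
The soft graph $\mathrm{SG}(H)$ collects these points over $u\in\mathcal L_2$. The hard graph $\mathrm{SG}_e(H)$ collects them over trajectories truncated to $[0,T]$, $T>0$. Both sets are bounded.

### B. Multipliers and Storage Functions

A multiplier $\Pi\in\mathbb S^2$ defines the circular region $\mathcal S(\Pi)=\{z:\pi(z)\ge0\}$, where $\pi(z)=\Pi_{11}|z|^2+2\Pi_{12}\operatorname{Re}z+\Pi_{22}$. Put
$$\varrho(\Pi)=\begin{bmatrix}C&D\\0&I\end{bmatrix}^{\top}(\Pi\otimes I_n)\begin{bmatrix}C&D\\0&I\end{bmatrix},$$
$$\mathcal D(P)=\begin{bmatrix}A^\top P+PA&PB\\B^\top P&0\end{bmatrix},\qquad F(s)=\begin{bmatrix}(sI-A)^{-1}B\\I\end{bmatrix}.$$
If $z$ is generated by a trajectory on $[0,T]$, then
$$\int_0^T\begin{bmatrix}x\\u\end{bmatrix}^{\top}\big(\varrho(\Pi)-\mathcal D(P)\big)\begin{bmatrix}x\\u\end{bmatrix}dt=\pi(z)\int_0^T|u|^2dt-x(T)^\top Px(T).\tag{1}$$
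By Parseval's identity and the KYP lemma [5], [20], the following are equivalent:

- $\mathrm{SG}(H)\subset\mathcal S(\Pi)$.
- $F(\mathrm j\omega)^*\varrho(\Pi)F(\mathrm j\omega)\succeq0$ for all $\omega\in\mathbb R$.
- $\varrho(\Pi)-\mathcal D(P)\succeq0$ for some $P\in\mathbb S^m$.

### C. Sums of Squares

Let $v_k(\lambda)=(1,\lambda,\dots,\lambda^k)^\top$.

**Lemma 1** ([21]). *A real symmetric matrix polynomial of degree at most $2k$ is positive semidefinite on $\mathbb R$ if and only if it equals $(v_k\otimes I)^\top W(v_k\otimes I)$ for some $W\succeq0$.*

**Lemma 2** (Witt). *Let $\mathcal X$ be a compact connected Riemann surface of genus $\mathfrak g$, with an antiholomorphic involution $\iota$ that has no fixed point. There is a meromorphic function $\varphi$ with $\varphi\cdot\overline{\varphi\circ\iota}=-1$ and at most $\mathfrak g+1$ poles, counted with multiplicity.*

*Proof.* Witt's theorem [13] gives a function $\varphi_0$ satisfying the identity. We recall the standard reduction of its degree. If $E_0$ is its polar divisor, then $\operatorname{div}\varphi_0=\iota E_0-E_0$. Fix $p\in\mathcal X$, and take an integer multiple $E_1$ of $p+\iota p$ with $\deg(E_1-E_0)\in\{\mathfrak g,\mathfrak g+1\}$.

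By Riemann–Roch, some $f\neq0$ has $\operatorname{div}f=E+E_0-E_1$ with $E\ge0$, and then $\deg E\le\mathfrak g+1$. The function $\varphi=\varphi_0f/\overline{f\circ\iota}$ satisfies the identity and has divisor $E-\iota E$. ∎

## III. The Conic–IQC Connection

This section rewrites conic containment as a family of integral quadratic constraints (IQCs). Following [1], let $\mathcal C(\Theta)=\{z:f_\Theta(z)\le0\}$, where
$$f_\Theta(z)=\Theta_{11}(\operatorname{Re}z)^2+\Theta_{22}(\operatorname{Im}z)^2+2\Theta_{13}\operatorname{Re}z+\Theta_{33}.$$
The hyperbolically convex conics are those with $\alpha:=\Theta_{11}-\Theta_{22}\ge0$ [1]. The case $\alpha=0$ is circular, so we assume $\alpha>0$. A set is *strictly contained* in $\mathcal C(\Theta)$ if the supremum of $f_\Theta$ over it is negative.

For $\lambda\in\mathbb R$, define
$$\Pi(\lambda)=-\begin{bmatrix}\Theta_{22}&\Theta_{13}+\alpha\lambda\\\Theta_{13}+\alpha\lambda&\Theta_{33}-\alpha\lambda^2\end{bmatrix}.$$
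The associated function is
$$\pi_\lambda(z)=\alpha(\lambda-\operatorname{Re}z)^2-f_\Theta(z).\tag{2}$$
Thus $\mathcal C(\Theta)=\bigcap_\lambda\mathcal S(\Pi(\lambda))$.

**Lemma 3.** *$\mathrm{SG}(H)$ is strictly contained in $\mathcal C(\Theta)$ if and only if, for some $\eta>0$,*
$$F(\mathrm j\omega)^*\varrho(\Pi(\lambda))F(\mathrm j\omega)\succeq\eta(1+\lambda^2)I\qquad\forall\,\omega,\lambda\in\mathbb R.$$

*Proof.* By (2), strict containment means that for some $\eta>0$, $\pi_\lambda\ge\eta$ on $\mathrm{SG}(H)$ for all $\lambda$. By Section II-B, applied to $\Pi(\lambda)-\operatorname{diag}(0,\eta)$, this says that the left-hand side is at least $\eta I$. That side equals $\alpha\lambda^2I+O(1+|\lambda|)$ uniformly in $\omega$. The factor $1+\lambda^2$ can therefore be inserted after decreasing $\eta$. ∎

## IV. Exact Scaled Graph Containment

We first state the conic LMI. We then prove the storage theorem behind it and pass to hard SGs.

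### A. Soft Containment via a Finite LMI

**Theorem 1** (Conic KYP lemma). *Let $d=(2m-1)(n-1)$. Then $\mathrm{SG}(H)$ is strictly contained in $\mathcal C(\Theta)$ if and only if there exist $V\succ0$, $W\succ0$ and $N_0,\dots,N_{2d+2}\in\mathbb S^m$ such that*
$$q(\lambda)\,\varrho(\Pi(\lambda))-\mathcal D(N(\lambda))=(v_{d+1}\otimes I_{m+n})^\top W(v_{d+1}\otimes I_{m+n}),\tag{3}$$
*where $q=v_d^\top Vv_d$ and $N=\sum_iN_i\lambda^i$.*

Matching powers of $\lambda$ makes (3) a finite system of linear equations in $(V,W,N_i)$. The largest semidefinite block has size $(d+2)(m+n)$. The storage function is $x^\top P(\lambda)x$ with $P=N/q$.

The proof rests on the following result, which applies to any polynomial family of supply rates.

**Theorem 2** (Rational storage). *Let $\Sigma(\lambda)\in\mathbb S^{m+n}$ be a polynomial of degree at most $2k$, $k\ge1$. Suppose that, for some $\eta>0$,*
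$$F(\mathrm j\omega)^*\Sigma(\lambda)F(\mathrm j\omega)\succeq\eta(1+\lambda^2)^kI\qquad\forall\,\omega,\lambda\in\mathbb R.\tag{4}$$
*Then there are $\eta'>0$, a polynomial $q$ positive on $\mathbb R$, and an $\mathbb S^m$-valued polynomial $N$ such that*
$$\Sigma(\lambda)-\mathcal D\big(N(\lambda)/q(\lambda)\big)\succeq\eta'(1+\lambda^2)^kI\qquad\forall\lambda\in\mathbb R,$$
$$\deg q\le(2m-1)(2kn-1)+1-2km,\qquad\deg N\le\deg q+2k.$$

The usual Riccati solutions are in general irrational functions of $\lambda$. We instead construct a rational symmetry that reverses the sign of the Hamiltonian form. It carries an obvious nonpositive subspace to the graph of a storage matrix.

*Proof.* Since $F$ is bounded on the imaginary axis, (4) survives subtracting a small multiple of $(1+\lambda^2)^kI$ from $\Sigma$ and then perturbing the coefficients by still less. It therefore suffices to obtain $\Sigma-\mathcal D(N/q)\succeq0$ when the coefficients of $\Sigma$ avoid a proper algebraic set.

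*Step 1 (A smooth curve without real points).* Put $\Gamma(s)=[A-sI\ \ B]$ and
$$\mathcal B(s,\lambda)=\begin{bmatrix}0&\Gamma(s)\\\Gamma(-s)^\top&\Sigma(\lambda)\end{bmatrix},\qquad\chi=\det\mathcal B.$$
Homogenize $\Gamma$ to degree $1$ and $\Sigma$ to degree $2k$. Then $\chi=0$ defines a curve $\mathcal X\subset\mathbb P^1\times\mathbb P^1$ of bidegree $(2m,2kn)$.

By controllability, $\mathcal N(s)=\ker\Gamma(s)$ has dimension $n$ at every $s\in\mathbb P^1$. Up to a locally nonvanishing factor, $\chi$ is the determinant of the bilinear form $\Sigma(\lambda)$ on $\mathcal N(-s)\times\mathcal N(s)$.

We claim that $\mathcal X$ is smooth for generic complex symmetric coefficients. Fix $(s,\lambda)$. Requiring the form to annihilate a given plane $\mathcal U\subset\mathcal N(s)$ imposes at least $2n-1$ independent linear conditions on $\Sigma(\lambda)$. Indeed, the kernel of symmetrization on $\mathcal N(-s)\otimes\mathcal U$ is $\bigwedge^2(\mathcal N(-s)\cap\mathcal U)$, which has dimension at most one. The planes $\mathcal U$ form a family of dimension $2n-4$. Hence corank two or more has codimension at least three, and for generic $\Sigma$ it occurs nowhere on $\mathbb P^1\times\mathbb P^1$.

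At a point of corank one, with left and right null vectors $v'$ and $v$, the derivative of $\chi$ in a direction $\dot\Sigma$ is a nonzero multiple of $v'^\top\dot\Sigma(\lambda)v$. This is nonzero for some symmetric $\dot\Sigma$. The algebraic Sard theorem now shows that, for generic $\Sigma$, the differential of $\chi$ does not vanish on $\mathcal X$.

Real coefficients are Zariski dense, so we may assume this for our $\Sigma$. As a smooth curve of positive bidegree, $\mathcal X$ is connected, with genus
$$\mathfrak g=(2m-1)(2kn-1).$$
The polynomial $\chi$ is real, and transposing $\mathcal B$ shows that it is even in $s$. Hence $\iota(s,\lambda)=(-\bar s,\bar\lambda)$ acts on $\mathcal X$. A fixed point would have $s\in\mathrm j\mathbb R\cup\{\infty\}$ and $\lambda\in\mathbb R\cup\{\infty\}$, which (4) excludes. Let $\varphi$ be given by Lemma 2.

*Step 2 (A sign-reversing symmetry).* Partition $\Sigma=\begin{bmatrix}Q&S\\S^\top&R\end{bmatrix}$. Letting $\omega\to\infty$ in (4) gives $R\succ0$ for real $\lambda$. Define
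$$\tilde A=A-BR^{-1}S^\top,\qquad G=BR^{-1}B^\top,\qquad\tilde Q=Q-SR^{-1}S^\top,$$
$$\mathcal A=\begin{bmatrix}\tilde A&G\\\tilde Q&-\tilde A^\top\end{bmatrix},\qquad J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.$$
The Schur complement of $R$ in $\mathcal B$ equals $\mathcal A-sI$ up to constant signed permutations. So, for all but finitely many $\lambda$, the matrix $\mathcal A(\lambda)$ has $2m$ distinct eigenvalues $s_i$, the points $(s_i,\lambda)$ form the fiber of $\mathcal X$, and $\varphi$ is finite on them. Let $\Omega(\lambda)$ be the matrix that multiplies the corresponding eigenvector $e_i$ by $\varphi(s_i,\lambda)$.

For real $\lambda$, the matrix $J\mathcal A$ is real symmetric. Hence $e_i^*Je_l=0$ unless $s_l=-\bar s_i$. In that case $\overline{\varphi(s_i,\lambda)}\,\varphi(s_l,\lambda)=-1$. Since $\Omega$ commutes with $\mathcal A$,
$$\Omega^*J\Omega=-J,\qquad\Omega^*J\mathcal A\,\Omega=-J\mathcal A.\tag{5}$$

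*Step 3 (Poles of the symmetry).* Let $\nu(\lambda_0)$ count the poles of $\varphi$ above $\lambda_0$. We show that $\Omega$ is meromorphic at each $\lambda_0\in\mathbb C$, and that all its minors have pole order at most $\nu(\lambda_0)$ there.

Choose $s_0\in\mathbb C$ with $\chi(s_0,\lambda_0)\ne0$. Up to signed permutations, $\mathcal G=(\mathcal A-s_0I)^{-1}$ is a block of $\mathcal B(s_0,\lambda)^{-1}$, so it is holomorphic near $\lambda_0$. Its eigenvalues are the coordinates $w=1/(s-s_0)$ of the points of the fiber.

Near each point above $\lambda_0$, write $\varphi=a/b$, where $a$ and $b$ are holomorphic on $\mathcal X$ without a common zero. Because $\mathcal X$ is smooth, they extend locally to holomorphic functions of $(w,\lambda)$. The holomorphic functional calculus gives matrices $\mathbf a=a(\mathcal G,\lambda)$ and $\mathbf b=b(\mathcal G,\lambda)$, holomorphic at $\lambda_0$, with $\Omega=\mathbf a\mathbf b^{-1}$.

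The determinant of $\mathbf b$ is the product of the values of $b$ over the fiber, so it vanishes to order $\nu(\lambda_0)$. Every minor of $\Omega$ is, up to sign, a maximal minor of
$$\begin{bmatrix}I\\\Omega\end{bmatrix}=\begin{bmatrix}\mathbf b\\\mathbf a\end{bmatrix}\mathbf b^{-1}.$$
This proves the assertion.

At $\lambda_0=\infty$, apply the same argument to $\lambda^{-2k}\Sigma$. This conjugates $\mathcal A$ and $\Omega$ by $\operatorname{diag}(I,\lambda^{2k}I)$, and multiplies the $m\times m$ block $\Omega_{12}$ by $\lambda^{2k}$. Consequently $\Omega$ is rational, and
$$\det\Omega_{12}(\lambda)=O\big(|\lambda|^{\nu(\infty)-2km}\big).\tag{6}$$

*Step 4 (The storage matrix).* Fix a real $\lambda$ at which (5) holds. The subspace $\mathcal V=\{0\}\oplus\mathbb C^m$ is $J$-isotropic, and the form $J\mathcal A$ restricts on it to $-G\preceq0$. By (5), $\Omega^{-1}\mathcal V$ is $J$-isotropic and $J\mathcal A$ is nonnegative on it.

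Suppose that $v=(0,p)$ and $\Omega v=(0,p')$. Then (5) gives $p^*Gp+p'^*Gp'=0$, so $B^\top p=B^\top p'=0$. It follows that $\mathcal Av=(0,-A^\top p)$ and $\Omega\mathcal Av=(0,-A^\top p')$. Such vectors $p$ thus form an $A^\top$-invariant subspace of $\ker B^\top$, which is zero by controllability.

Hence $\Omega_{12}$ is invertible, and $\Omega^{-1}\mathcal V$ is the graph of
$$P=-\Omega_{12}^{-1}\Omega_{11}.$$
Isotropy gives $P=P^*$. Nonnegativity gives
$$\tilde Q-\tilde A^\top P-P\tilde A-PGP\succeq0,\tag{7}$$
which is the Schur complement form of $\Sigma-\mathcal D(P)\succeq0$.

*Step 5 (Degree count).* Set
$$\tilde q=\det\Omega_{12}\prod_{\lambda_0\in\mathbb C}(\lambda-\lambda_0)^{\nu(\lambda_0)}.$$
By Steps 3 and 4 and Cramer's rule, $\tilde q\ne0$ and $\tilde qP$ are polynomials. By (6), $\deg\tilde q\le\mathfrak g+1-2km$.

The monic least common denominator $q$ of $P$ divides $\tilde q$. It is real because $P$ is Hermitian on $\mathbb R$. Since the data are real, $(P+P^\top)/2$ also satisfies the inequality, and we take $N=q(P+P^\top)/2$.

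It remains to exclude real poles and control growth. If $P_0$ is Hermitian and $\mathcal D(P_0)\preceq0$, then $P_0B=0$ and $A^\top P_0+P_0A\preceq0$. The second relation makes $\ker P_0$ invariant under $A$, so $P_0=0$ by controllability. By normalizing and passing to a limit, solutions of $\mathcal D(P)\preceq\Sigma$ stay bounded whenever $\Sigma$ does. Thus $P$ has no real pole and $\lambda^{-2k}P$ is bounded at infinity. Therefore $q>0$ on $\mathbb R$ and $\deg N\le\deg q+2k$. The inequality extends to all real $\lambda$ by continuity. ∎

*Proof of Theorem 1.* If (3) holds, then $\varrho(\Pi(\lambda))-\mathcal D(P(\lambda))\succeq\eta I$ for some $\eta>0$ and all $\lambda$. Letting $T\to\infty$ in (1) gives $\pi_\lambda\ge\eta$ on $\mathrm{SG}(H)$. Strict containment follows from (2).

Conversely, Lemma 3 and Theorem 2 with $k=1$ give $q$ and $N$ with
$$\deg q\le(2m-1)(2n-1)+1-2m=2d.$$
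Multiply both by a power of $1+\lambda^2$ so that $\deg q=2d$. For some $\eta>0$, we then have $q\ge\eta|v_d|^2$, and the left-hand side of (3) is at least $\eta|v_{d+1}|^2I$. Applying Lemma 1 to the two differences gives $V\succeq\eta I$ and $W\succeq\eta I$. ∎

*Remark 1 (Lower degrees).* The LMI (3) is sufficient for every $d\ge0$, so small degrees can be tried first. Theorem 1 gives a degree at which infeasibility disproves strict containment. For $n=1$ this degree is zero.

### B. Soft and Hard Conic Containment

Let $\mathcal I=\{\lambda\in\mathbb R:\det\Pi(\lambda)\le0\}$. Since $\det\Pi(\lambda)$ has degree at most two, $\mathcal I$ has at most two components.

**Theorem 3** (Hard containment). *If $\mathrm{SG}_e(H)$ is strictly contained in $\mathcal C(\Theta)$, then (3) is feasible. Conversely, take any solution of (3).*

1. *If $\Theta_{22}\ge0$, then $\mathrm{SG}_e(H)$ is strictly contained in $\mathcal C(\Theta)$.*
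2. *If $\Theta_{22}<0$, choose one point in each component of $\mathcal I$. Then strict hard containment holds if and only if $N(\lambda)\succ0$ at the chosen points.*

*Proof.* The first assertion follows from Theorem 1, since $\mathrm{SG}(H)\subset\overline{\mathrm{SG}_e(H)}$. Given a solution, (1) shows that $\pi_\lambda\ge\eta$ on $\overline{\mathrm{SG}_e(H)}$ whenever $P(\lambda)\succ0$, with $\eta>0$ independent of $\lambda$.

If $\Theta_{22}\ge0$, the upper left block of (3) gives $A^\top P+PA\prec0$. Hence $P(\lambda)\succ0$ for all $\lambda$, which proves part 1.

Let $\Theta_{22}<0$ and $\lambda\in\mathcal I$. Then $\pi_\lambda(z)=|\Theta_{22}|(|z-c|^2-r^2)$ with $c$ and $r$ real. The lower right block of (3) shows that $D-cI$ is invertible. Substituting $u=-(D-cI)^{-1}Cx$, for which $y=cu$, gives
$$A_c^\top P+PA_c\prec0,\qquad A_c=A-B(D-cI)^{-1}C.$$
So $P(\lambda)$ is nonsingular, and its inertia is constant on each component of $\mathcal I$. It is positive definite exactly when $A_c$ is Hurwitz.

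Suppose $N\succ0$ at the chosen points. Then $\pi_\lambda>0$ on $\overline{\mathrm{SG}_e(H)}$ for $\lambda\in\mathcal I$. The same holds for $\lambda\notin\mathcal I$, where $\Pi(\lambda)\succ0$. By (2), $f_\Theta<0$ on this compact set.

Conversely, strict hard containment bounds $|z-c|$ away from zero on $\mathrm{SG}_e(H)$. Thus $(H-cI)^{-1}$ has finite gain. Its realization has state matrix $A_c$, and is stabilizable and detectable because $A$ is Hurwitz. Hence $A_c$ is Hurwitz and $N(\lambda)\succ0$. ∎

A single solution of (3) therefore supplies the enclosure needed by the hard separation theorem of [4]. As in the circular case [1], no sign constraint on the storage has to be imposed during the computation.

## V. Limits of Convex Design

The LMI (3) contains products of $q$ with the system data. We now show that no reformulation can make it affine in $(C,D)$.

### A. Regions with an Exact Design LMI

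A *design region* is a compact set $\mathcal R\subset\mathbb C$ with nonempty interior that is an intersection of closed disks centered on $\mathbb R$. The ellipses of [1] are examples, by (2). With $r(c)=\max_{z\in\mathcal R}|z-c|$, define the convex set
$$\mathcal K(A,B)=\{(C,D):\mathrm{SG}(H)\subset\mathcal R\}=\{(C,D):\|H-cI\|_\infty\le r(c)\ \ \forall c\in\mathbb R\}.$$
A *spectrahedral shadow* is a linear image of the solution set of an LMI. Any finite number of auxiliary variables is allowed.

**Theorem 4** (Classification). *Let $\mathcal R$ be a design region and fix $n\ge2$. Then $\mathcal K(A,B)$ is a spectrahedral shadow for every $(A,B)$ with $n$ inputs if and only if $\mathcal R$ is a finite intersection of disks centered on $\mathbb R$ and vertical half-planes.*

Before the proof, we isolate the obstruction. For constants $\kappa,K>0$, put
$$f(\tau,\xi)=\kappa\tau^4+(\xi^2-1)^2\big(K(1+\xi^2)-\tau\big).\tag{8}$$

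**Lemma 4.** *Let $\mathcal K$ be a spectrahedral shadow. Let $\ell_{c,\sigma}$, $(c,\sigma)\in(0,1)\times(-1,1)$, be a semialgebraic family of affine functions that are nonnegative on $\mathcal K$. For all but finitely many $\sigma_*$, there is no family $H_\varepsilon\in\mathcal K$ such that*
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-4}\ell_{\varepsilon\tau,\,\sigma_*+\sqrt\varepsilon\,\xi}(H_\varepsilon)=f(\tau,\xi)\qquad\forall\,\tau>0,\ \xi\in\mathbb R.\tag{9}$$

*Proof. Step 1 (Uniform sums of squares, as in [16], [17]).* Write $\mathcal K$ as the image of $\{v:L(v)\succeq0\}$. After restricting to the affine hull and removing a common kernel, the LMI is strictly feasible. Append a diagonal entry $1$ to $L$.

By semidefinite duality, $\ell_{c,\sigma}=\operatorname{tr}(Z(c,\sigma)L(v))$ for some $Z(c,\sigma)\succeq0$, which can be chosen semialgebraically. This trace equals $\|L(v)^{1/2}Z^{1/2}\|_F^2$. Hence, for every $H\in\mathcal K$, the function $(c,\sigma)\mapsto\ell_{c,\sigma}(H)$ is a sum of a fixed number of squares from the finite-dimensional space $\mathcal W$ spanned by the entries of $Z^{1/2}$.

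*Step 2 (Expansion at $c=0$).* Each entry of $Z^{1/2}$ is a root of a squarefree polynomial with coefficients in $\mathbb R[c,\sigma]$, and is continuous off the zero set of a nonzero polynomial. Multiply the latter polynomials, the leading coefficients and the discriminants, and remove all factors $c$. The result is nonzero at $(0,\sigma_*)$ for all but finitely many $\sigma_*$.

Near such a point, the complex roots can branch or have poles only along $c=0$. So, for some integer $p\ge1$, the substitution $c=\gamma^p$ turns every element of $\mathcal W$ into a convergent series in $\gamma$ and $\sigma-\sigma_*$, with finitely many negative powers of $\gamma$.

*Step 3 (Passing to the limit).* Give $\gamma$ weight $1/p$ and $\sigma-\sigma_*$ weight $1/2$. By Gaussian elimination, these germs have a basis $u_i$ whose lowest-weight parts $\hat u_i$, of weights $w_i$, are linearly independent. Pointwise,
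$$\varepsilon^{-w_i}u_i(\varepsilon^{1/p}\gamma,\ \sigma_*+\sqrt\varepsilon\,\xi)\to\hat u_i(\gamma,\xi).$$
Suppose (9) holds, and expand the functions being squared, multiplied by $\varepsilon^{-2}$, in this rescaled basis. They remain bounded at each point. Evaluating at finitely many points on which the $\hat u_i$ are independent shows that their coefficients are bounded. Along a subsequence, we obtain
$$f(\gamma^p,\xi)=\sum_lg_l(\gamma,\xi)^2,\qquad g_l\in\mathbb R[\gamma,\gamma^{-1},\xi].$$
Lowest powers cannot cancel in a sum of real squares, so the $g_l$ are polynomials.

*Step 4 (Contradiction).* Each $g_l$ has degree at most $2p$ in $\gamma$ and at most $3$ in $\xi$. The squares of the coefficients of $\gamma^{2p}$ sum to $\kappa$, so these coefficients are constants $\beta_l$. Since $f(\gamma^p,\pm1)=\kappa\gamma^{4p}$, all other coefficients vanish at $\xi=\pm1$. Thus
$$g_l=\beta_l\gamma^{2p}+(\xi^2-1)e_l,\qquad\deg_\xi e_l\le1.$$
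Substitution gives
$$2\gamma^{2p}\sum_l\beta_le_l=(\xi^2-1)\Big(K(1+\xi^2)-\gamma^p-\sum_le_l^2\Big).$$
The left-hand side has degree at most one in $\xi$, so both sides vanish. Then $K(1+\xi^2)-\gamma^p$ is a sum of squares, which fails for large $\gamma$. ∎

### B. Proof of the Classification

*Proof of Theorem 4.* For a disk or half-plane, Section II-B and a Schur complement give an LMI affine in $(C,D,P)$. This proves sufficiency.

For necessity, suppose that every $\mathcal K(A,B)$ is a shadow but $\mathcal R$ is not a finite intersection of the stated kind. Affine slices of shadows are shadows. Restricting to $\operatorname{diag}(H,c_*I_{n-2})$ with a fixed $c_*\in\mathcal R\cap\mathbb R$, we may work with $2\times2$ systems.

For $M\in\mathbb C^{2\times2}$, define the margin
$$\mu(M)=\inf_{c\in\mathbb R}\big(r(c)-\|M-cI\|\big).$$
It is concave, $1$-Lipschitz, and invariant under unitary similarity and complex conjugation. Let $\zeta=(1-s)/(1+s)$. Taking a chain of $k$ first-order lags on each input, we find that the sets
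$$\mathcal K_k=\{H\in\mathbb R^{2\times2}[\zeta]:\ \deg H\le k,\ \ \mu(H(e^{\mathrm j\theta}))\ge0\ \ \forall\theta\in[0,\pi]\}$$
are all shadows. We will contradict Lemma 4.

*Step 1 (A curved boundary arc).* A point $x+\mathrm jy$ lies in $\mathcal R$ exactly when the constant matrix $\begin{bmatrix}x&y\\-y&x\end{bmatrix}$ lies in $\mathcal K_k$. So $\mathcal R$ is semialgebraic, as is the convex Lipschitz function
$$h(c)=r(c)^2-c^2=\max_{z\in\mathcal R}\big(|z|^2-2c\operatorname{Re}z\big).$$
If $h$ were piecewise affine, the disks at its breakpoints and two half-planes would describe $\mathcal R$. Hence $h$ is analytic with $h''>0$ on some interval.

We have $|r'|\le1$, and equality throughout the interval would make $h$ affine there. After a real translation of $\mathcal R$, we may assume that the interval contains $0$ and $|r'(0)|<1$. Write
$$g_0(c)=h(c)-h(0)-h'(0)c=h_2c^2+h_3c^3+O(c^4),\qquad h_2>0.$$
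On $\mathbb R$, the function $g_0$ lies between positive multiples of $\min(c^2,|c|)$.

*Step 2 (A matrix with fourth-order contact).* For small $\delta>0$, define symmetric matrices $X_0,Y_0$ by
$$\Phi(c):=h(c)I+2cX_0-Y_0=g_0(c)I+\begin{bmatrix}0&c\sqrt{\delta h_2}\\c\sqrt{\delta h_2}&\delta(1-h_3c/h_2)\end{bmatrix}.$$
Its determinant is
$$g_0^2+\delta\big[g_0\,(1-h_3c/h_2)-h_2c^2\big].$$
The bracket is $O(\min(c^4,c^2))$, so $\det\Phi$ lies between $g_0^2/2$ and $2g_0^2$ for small $\delta$. Also $\Phi_{11}=g_0$, $\Phi(0)=\operatorname{diag}(0,\delta)$, and $\operatorname{tr}\Phi=O(1+|c|)$. The least eigenvalue $g(c)$ of $\Phi(c)$ therefore satisfies
$$g(c)\ge\kappa_0\min(c^4,|c|)\ \text{ on }\mathbb R,\qquad g(c)=\kappa c^4+O(c^5)\ \text{ near }0,\tag{10}$$
with $\kappa_0,\kappa>0$.

For Hermitian $X,Y,Z$, the matrix $M=X+\mathrm jZ$ satisfies $M^*M=Y$ exactly when
$$X^2+Z^2+\mathrm j(XZ-ZX)=Y.$$
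At $X=-h'(0)I/2$, $Y=h(0)I$, a solution is $Z=y_0I$ with $y_0=r(0)\sqrt{1-r'(0)^2}>0$. The derivative in $Z$ there is multiplication by $2y_0$.

Fix $\delta$ small. The implicit function theorem gives an analytic family $M(a)$, for $a=(a_0,a_1)\in\mathbb R^2$ near zero, with $X=X_0+a_1I/2$ and $Y=Y_0-a_0I$. It satisfies
$$r(c)^2I-(M(a)-cI)^*(M(a)-cI)=\Phi(c)+(a_0+a_1c)I.\tag{11}$$

Write $M_0=M(0)=\Lambda+E$, where $\Lambda$ is diagonal and $E$ is strictly upper triangular in a Schur basis. We claim that $\mu_0:=\mu(\Lambda)>0$.

If $M_0v=zv$ with $|v|=1$, then $r(c)^2-|z-c|^2=v^*\Phi(c)v$. Suppose this vanishes at $c=0$. Then $v$ is parallel to the first coordinate vector and $|z|=\|M_0\|$. The latter makes $v$ an eigenvector of $M_0^*$, and hence of $X_0$. This is impossible because $X_0$ has a nonzero off-diagonal entry. Together with (10), this bounds $v^*\Phi(c)v$ below by a positive multiple of $1+|c|$. Dividing by $r(c)+|z-c|$ proves the claim.

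*Step 3 (Test functionals).* Put $\zeta=e^{\mathrm j\theta}$ and $\sigma=\cos\theta$. For an integer $l\ge1$, let $U=\operatorname{diag}(\zeta^{10l},1)$ in the Schur basis, so that $UM_0U^*=\Lambda+\zeta^{10l}E$. Choose semialgebraically a unit eigenvector $v(c)$ of $\Phi(c)$ for $g(c)$. With $M=U^*H(\zeta)U$, define
$$\ell_{c,\sigma}(H)=r(c)^2-|(M-cI)v(c)|^2+|(M-M_0)v(c)|^2.$$
The terms quadratic in $M$ cancel. These functions are thus affine, semialgebraic in $(c,\sigma)$, and nonnegative on every $\mathcal K_k$.

In (8), take $\kappa$ from (10) and $K$ with $\kappa_0K^3\ge1$. There are countably many pairs $(k,l)$. We can therefore fix $\sigma_*=\cos\theta_*\in(-1,1)$ outside all the corresponding exceptional sets of Lemma 4. Put $\zeta_*=e^{\mathrm j\theta_*}$.

*Step 4 (A real stable system with this contact).* For every $\gamma>0$ there is a real polynomial $b$ such that
$$\operatorname{dist}\big(b(\zeta),\,\mathrm j[-1,1]\big)<\gamma\ \text{ for }|\zeta|=1,\qquad b(\zeta)=\mathrm j+O(|\zeta-\zeta_*|^{11}).$$
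To see this, take the symmetric conformal map of the disk onto the ellipse with real semiaxis $\gamma/2$ and imaginary semiaxis $1$. Precompose it with a real disk automorphism so that $\zeta_*$ is sent to $\mathrm j$. Approximate uniformly by a real polynomial, and restore the value at $\zeta_*$ with a small real affine term.

Next let $p_t=(\zeta^t-\alpha_t-\beta_t\zeta)/t$, for integers $t\ge2$, with real $\alpha_t,\beta_t$ chosen so that $p_t(\zeta_*)=0$. These constants are bounded, so $p_t\to0$ on the circle while $|p_t'(\zeta_*)|\to1$. For $i=1,\dots,10$ in turn, cancel the $i$th derivative at $\zeta_*$ by adding $p_t^i$ times a real affine polynomial. Each correction is arbitrarily small for large $t$. This constructs $b$.

Now set $\beta=((\sigma-\sigma_*)/2)^{10}$ and $\psi=(1-\beta)^l$. With real and imaginary parts taken entrywise, define
$$H_0=\operatorname{Re}\Lambda+b\operatorname{Im}\Lambda+\zeta^{10l}\psi\,\big(\operatorname{Re}E+b\operatorname{Im}E\big).$$
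Since $\sigma=(\zeta+\zeta^{-1})/2$, this is a real polynomial in $\zeta$.

Replacing $b(\zeta)$ by its nearest point in $\mathrm j[-1,1]$ produces a convex combination of $\Lambda+\zeta^{10l}\psi E$ and $\bar\Lambda+\zeta^{10l}\psi\bar E$. Since $\mu(M_0)\ge0$, concavity and invariance give both matrices a margin of at least $(1-\psi)\mu_0$.

Choose $\gamma$ so that $\gamma(\|\operatorname{Im}\Lambda\|+\|\operatorname{Im}E\|)\le\mu_0/4$. On $[0,\pi]$, $\beta$ is comparable to $|\theta-\theta_*|^{10}$. So, for $l$ large,
$$\operatorname{dist}(b,\,\mathrm j[-1,1])\le\gamma\min(1,l\beta)\le2\gamma(1-\psi).$$
Fixing such an $l$, we obtain
$$\mu(H_0)\ge(1-\psi)\mu_0/2\ge\beta\mu_0/2.\tag{12}$$

*Step 5 (Inserting the obstruction).* With $\xi=(\sigma-\sigma_*)/\sqrt\varepsilon$, put
$$a_0=K\varepsilon^4(\xi^2-1)^2(1+\xi^2),\qquad a_1=-\varepsilon^3(\xi^2-1)^2.$$
As polynomials in $\sigma$, both have coefficients $O(\varepsilon)$.

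We check that $g(c)+a_0+a_1c\ge0$ for small $\varepsilon$. For $|c|\ge1$, this follows from (10), $a_0\ge0$ and $|a_1|\le\kappa_0$. For $|c|\le1$, put $c=\varepsilon\tau$. The expression is then at least $\varepsilon^4$ times (8), with $\kappa_0$ in place of $\kappa$. This is clearly nonnegative if $\tau\le K(1+\xi^2)$. Otherwise $\kappa_0\tau^3\ge(\xi^2-1)^2$, which gives the same conclusion. By (11), $\mu(M(a))\ge0$.

The function $\theta\mapsto\psi\,U(M(a)-M_0)U^*$ is $O(\varepsilon)$ together with its first ten derivatives. Hermite interpolation at $\zeta_*$ and $\bar\zeta_*$ gives a real matrix polynomial $\Delta_\varepsilon$ of degree at most $19$ that matches it through order nine at $\theta_*$. Its coefficients are $O(\varepsilon)$, and the interpolation error on $[0,\pi]$ is $O(\varepsilon\beta)$.

Let $H_\varepsilon=H_0+\Delta_\varepsilon$. Then
$$H_\varepsilon=(1-\psi)\Lambda+\psi\,UM(a)U^*+O\big((\varepsilon+|\theta-\theta_*|)\beta\big).\tag{13}$$
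The sum of the first two terms has margin at least $\beta\mu_0$. So $\mu(H_\varepsilon)\ge0$ on a fixed neighborhood of $\theta_*$ for small $\varepsilon$. Outside that neighborhood, the same follows from (12) and $\Delta_\varepsilon=O(\varepsilon)$. Hence $H_\varepsilon\in\mathcal K_k$ with $k=\max(\deg H_0,19)$.

Finally, fix $\tau>0$ and $\xi$. At $\sigma=\sigma_*+\sqrt\varepsilon\,\xi$ we have $\beta=O(\varepsilon^5)$ and $a=O(\varepsilon^3)$. By (13), $U^*H_\varepsilon U=M(a)+O(\varepsilon^5)$. Using (11) and (10),
$$\ell_{\varepsilon\tau,\sigma}(H_\varepsilon)=g(\varepsilon\tau)+a_0+a_1\varepsilon\tau+O(\varepsilon^5)=\varepsilon^4f(\tau,\xi)+O(\varepsilon^5).$$
This contradicts Lemma 4. ∎

### C. Implications for Polynomial Storage

**Corollary 1.** *Let $\mathcal C(\Theta)$ be an ellipse with nonempty interior and $\Theta_{11}>\Theta_{22}>0$, and let $n\ge2$. There is a pair $(A,B)$ with the following property. For every polynomial $q$ positive on $\mathbb R$ and every degree bound, some $(C,D)$ satisfies strict containment, yet no polynomial $N$ within that bound satisfies*
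$$q(\lambda)\varrho(\Pi(\lambda))-\mathcal D(N(\lambda))\succeq0\qquad\forall\lambda\in\mathbb R.\tag{14}$$

*Proof.* By Theorem 4, choose $(A,B)$ such that $\mathcal K(A,B)$ is not a shadow. For fixed $q$, the only term of (14) that is not affine in $(C,D,N)$ is $-q\Theta_{22}[C\ D]^\top[C\ D]$. A Schur complement and Lemma 1 show that the pairs $(C,D)$ certified by (14) form a shadow inside $\mathcal K(A,B)$.

Strictly contained systems are dense in $\mathcal K(A,B)$, as one sees by shrinking toward the center of the ellipse. If all of them were certified, $\mathcal K(A,B)$ would be the closure of a shadow. Such a closure is itself a shadow [22], a contradiction. ∎

## VI. Examples

### A. Comparison with the Frequency-Domain Certificate

Take $f_\Theta(z)=(\operatorname{Re}z)^2+(\operatorname{Im}z)^2/4-1$ and $M=\begin{bmatrix}0&2\\-1&0\end{bmatrix}$. Then
$$\begin{bmatrix}M\\I\end{bmatrix}^{\top}(\Pi(\lambda)\otimes I)\begin{bmatrix}M\\I\end{bmatrix}=\frac34\begin{bmatrix}1+\lambda^2&-\lambda\\-\lambda&\lambda^2\end{bmatrix}\succeq0.$$
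So $\mathrm{SG}(\gamma M)$ is strictly contained in the ellipse for $0\le\gamma<1$.

The test matrix of [1, Theorem 3] is $\operatorname{diag}(7\gamma^2/16-1,\ 19\gamma^2/16-1)$. It is negative semidefinite only for $\gamma\le4/\sqrt{19}\approx0.918$. Every sufficiently small stable perturbation of $0.95M$ therefore fails that test and is certified by (3).

### B. First-Order Systems

For $m=1$, the left-hand side of (7) is maximized by
$$P(\lambda)=-\frac{\tilde A}{G}=\frac{B\operatorname{adj}(R)S^\top-A\det R}{B\operatorname{adj}(R)B^\top}.$$
For a conic, the denominator has degree $2(n-1)$ and the numerator has degree at most $2n$. These are the degrees allowed by Theorem 1.

## VII. Conclusion

Strict SG containment in a hyperbolically convex conic is equivalent to a finite LMI, and any solution also decides strict hard containment. The certificate is a rational storage function whose degree depends only on the system dimensions. Its denominator cannot be fixed in advance: among design regions, exact MIMO LMIs that are affine in the output matrices exist only for finite intersections of disks and half-planes.

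Two questions remain open. The first is whether the bound $2(2m-1)(n-1)$ can be lowered, which matters for large-scale systems. The second is how large a design LMI must be to approximate a noncircular region to a given accuracy.
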